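# Bearing-based formation tracking under any input advantage: near-minimax settling time on every undirected localizable network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers bearing-based tracking by identical linear agents of any order. The followers' inputs are bounded by $U$, and the target formation is driven by an unknown input bounded by $\delta$. The formation is localizable, sensing between followers is bidirectional, relative states are measured exactly, and there is a common clock but no communication link. Global finite-time tracking is shown to be possible exactly when $U>\delta$ and the agent model has no exponentially unstable mode. Two sliding-mode laws are given, neither of which uses global information about the network. The first settles within a factor of the centralized minimax time $T^*$, or within an arbitrarily short preset time if that is larger. The factor depends only on the order of the agents and on $U/\delta$. The second settles by $(1+\varepsilon)T^*+\varepsilon$ for any prescribed $\varepsilon>0$. It uses a brief probing motion, and needs undisturbed followers that recognize the leaders. In contrast, for double integrators, a network-independent memoryless function of each aggregated error component and its rate achieves global asymptotic tracking only if $U>3\delta$, and this threshold is sharp.

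## I. Introduction

In bearing-based formation control, the target shape is prescribed by directions between agents, and a few leaders determine its position and scale. When the leaders accelerate, linear laws track exactly if each follower receives its neighbors' accelerations [2]. Vu and Trinh [1] removed this requirement by a sliding-mode law whose switching gain depends on bounds for the leaders' motion but not on the graph. That law needs a bound on the leaders' velocity, its input grows with the follower's velocity, and its position error decays exponentially on the sliding surface. For issues such as input saturation, they proposed a second design with communicating estimators. This raises two questions. How much stronger than the leaders must the followers be if they neither communicate nor know the network? How much time do they lose against a central controller that knows everything?

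Related work answers parts of the first question. Global leader-following under saturation, with relative feedback and a leader without input, is known for neutrally stable agents and double integrators [3]. The designs for general linear agents in [4], [5] relay information or exchange controller states. The twisting algorithm [6] gives bounded, disturbance-rejecting consensus of double integrators [7], and in the present setting it needs $U>3\delta$. Aldana-López [8] recently obtained gains that make homogeneous sliding-mode chains of any order globally finite-time stable under symmetric positive definite coupling, with an application to affine formations. With bearings as the only relative measurements, the communication-free law of [9] gives local practical tracking.

On the second question, settling-time estimates for bounded laws usually deteriorate with the smallest eigenvalue of the coupling matrix. Linear consensus of order three or more with fixed gains even loses stability as the algebraic connectivity tends to zero [10]. To the author's knowledge, no earlier communication-free law tracks globally for every $U>\delta$ with a settling time independent of the network.

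This paper gives two such laws for undirected localizable formations, assuming exact measurements and a common clock. The main observation is that a linear operation applied identically by all followers commutes with the bearing Laplacian. In sliding mode, each follower therefore moves as if it knew its own tracking error, which it cannot measure. A geometric sequence of restarts makes this work globally under saturation (Theorem 1). A probing phase then brings the settling time arbitrarily close to the minimax time (Theorem 2). Theorem 3 shows that the factor 3 of the twisting algorithm cannot be improved within its class of memoryless laws.

Several ingredients are known. The Lyapunov function of Lemma 2 is the one used in [1]. Starting on the sliding surface is the idea of integral sliding mode [11], and planned trajectories for local errors appear in prescribed-time consensus [12]. Geometric restarts are the doubling trick of online algorithms, and signalling through the plant is classical [13]. Lemma 4 is an elementary Turán-type inequality; see [14] for sharper results of this kind.

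Section II states the problem and the limits that bind every controller. Section III contains the main results, Section IV gives an example, and Section V concludes.

*Notations.* The norms $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the usual ones, and $\mathrm{sign}$ acts componentwise. Solutions are understood in the sense of Filippov, so $\mathrm{sign}(0)$ may take any value in $[-1,1]$. Relations involving inputs hold almost everywhere.

## II. Problem formulation

Consider $n$ agents in $\mathbb R^d$, $d\ge2$, with leader set $\mathcal L$ and follower set $\mathcal F$. Let $\chi$ be a monic real polynomial of degree $r\ge1$. The followers obey

$$\chi(d/dt)\,p_i=u_i,\qquad \|u_i\|_\infty\le U,\qquad i\in\mathcal F. \tag{1}$$

The double integrators of [1] correspond to $\chi(s)=s^2$.

Follower $i$ senses the agents in $\mathcal N_i$. A nominal configuration $p^\circ$ defines the desired bearings $g^*_{ij}$ and the projections $P_{ij}=I_d-g^*_{ij}g_{ij}^{*\top}$. Let $B$ be the follower block of the bearing Laplacian. Its blocks are $B_{ii}=\sum_{j\in\mathcal N_i}P_{ij}$, $B_{ij}=-P_{ij}$ for $j\in\mathcal N_i\cap\mathcal F$, and zero otherwise.

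**Assumption 1.** Sensing between followers is bidirectional, and the formation is localizable, that is, the symmetric matrix $B$ is positive definite.

Positive definiteness holds for every infinitesimally bearing rigid formation with at least two leaders [1, Lemma 1].

**Assumption 2.** The target $p^*(t)$ stays in the subspace $\mathcal S=\{\mathbf 1_n\otimes y+\kappa p^\circ: y\in\mathbb R^d,\ \kappa\in\mathbb R\}$, and $p_i=p_i^*$ for $i\in\mathcal L$. The signals $a_i=\chi(d/dt)p_i^*$ are measurable and satisfy $\|a_i\|_\infty\le\delta$, where $\delta>0$.

Such a maneuver is called *admissible*. It may translate and scale the formation, and it has the desired bearings whenever $\kappa>0$. No velocity bound is imposed.

**Assumption 3.** The local frames are aligned. Follower $i$ measures $p_i-p_j$ and its first $r-1$ derivatives for $j\in\mathcal N_i$. It knows its own $g^*_{ij}$, the data $\chi,U,\delta$, and the time since the common start. No messages are sent.

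Let $x$ stack the errors $p_i-p_i^*$ of the followers, and let $\phi$ stack the measured vectors $\phi_i=\sum_{j\in\mathcal N_i}P_{ij}(p_i-p_j)$. Since $P_{ij}(p_i^*-p_j^*)=0$, we have $\phi=Bx$.

A *channel* $\nu$ is one coordinate of one follower. Put $X_\nu=[x_\nu,\dot x_\nu,\dots,x_\nu^{(r-1)}]^\top$, and define $\Phi_\nu$ from $\phi_\nu$ in the same way. Let $(A,b)$ be the controllable companion pair of $\chi$, with $b=[0,\dots,0,1]^\top$. With $w=u-a$,

$$\dot X_\nu=AX_\nu+bw_\nu,\qquad \Phi_\nu=\sum_{\nu'}B_{\nu\nu'}X_{\nu'},\qquad \dot\Phi_\nu=A\Phi_\nu+b(Bw)_\nu. \tag{2}$$

Write $m=U-\delta$ for the input advantage. For $m>0$, let $T^*$ be the least time in which every $X_\nu(0)$ can be steered to zero with $|w_\nu|\le m$. It depends on the individual initial errors, and not on $B$.

For $c\in\mathbb R^r$, put $f_c(t)=c^\top e^{-At}b$. For a compact interval $I$, the vectors $\int_Ie^{-At}b\,v\,dt$ with $|v|\le m$ form a compact convex set. By separation, $\xi$ belongs to this set if and only if

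$$c^\top\xi\le m\int_I|f_c|\,dt\quad\text{for all }c\in\mathbb R^r. \tag{3}$$

**Lemma 1.** Consider the condition

$$U>\delta,\quad\text{and every root of }\chi\text{ has nonpositive real part.} \tag{4}$$

(a) If (4) fails, there are an initial error and an admissible maneuver for which no input ever brings all $X_\nu$ to zero.

(b) If (4) holds, then $T^*$ is bounded in terms of $\chi$, $m$ and $\max_\nu\|X_\nu(0)\|$. For each $T<T^*$, there is an admissible maneuver for which no input brings all $X_\nu$ to zero at time $T$.

*Proof.* Fix $\nu$ and $c$. Drive every target point by $-\delta\,\mathrm{sign}(f_c)$ in the coordinate of $\nu$, and by zero in the others. This is admissible, because the free response stays in $\mathcal S$ and the forced response is a translation. For every input,

$$c^\top e^{-AT}X_\nu(T)=c^\top X_\nu(0)+\int_0^Tf_cw_\nu\,dt\ \ge\ c^\top X_\nu(0)-m\int_0^T|f_c|\,dt. \tag{5}$$

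If $m\le0$, the right side is positive for $c=X_\nu(0)\ne0$. If $\chi$ has a root with positive real part, some $c\neq0$ makes $f_c$ integrable on $[0,\infty)$. The right side is then positive for all $T$ when $X_\nu(0)$ is a large multiple of $c$. This proves (a).

Assume (4). Controllability and Lemma 4 in the Appendix give, for $T>1$,

$$\|c\|\le C_0\max_{[0,1]}|f_c|\le\frac{C_0C}{T-1}\int_0^T|f_c|\,dt,$$

where $C_0$ and $C$ depend only on $\chi$. Together with (3), this bounds $T^*$. If $T<T^*$, then (3) supplies $\nu$ and $c$ that make the right side of (5) positive. ∎

A controller that knows $a$ and all errors settles by $T^*$, using $u=a+w$ with time-optimal $w$. Hence $T^*$ is the *minimax settling time*, even among centralized controllers that know the maneuver in advance.

**Problem 1.** Under Assumptions 1–3 and (4), design a law, independent of the network, that achieves $x\equiv0$ in a time comparable to $T^*$ for all initial states and admissible maneuvers.

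## III. Main results

Both laws use the following relay. Given a starting time $\alpha$ and a locally computed *demand* $\psi_\nu(t)$, set

$$u_\nu=-U\,\mathrm{sign}(s_\nu),\qquad s_\nu(t)=b^\top\big(\Phi_\nu(t)-\Phi_\nu(\alpha)\big)-\int_\alpha^t\big(b^\top A\Phi_\nu+\psi_\nu\big)\,d\tau. \tag{6}$$

The input bound holds by construction. By (2), $s(\alpha)=0$ and $\dot s=Bw-\psi$.

### A. Control without estimators

#### 1) Proposed control law

For $0\le\alpha<\beta$, define

$$K_{\alpha,\beta}(t)=-(\beta-t)\,b^\top e^{A^\top(\alpha-t)}G^{-1},\qquad G=\int_\alpha^\beta(\beta-\tau)\,e^{A(\alpha-\tau)}bb^\top e^{A^\top(\alpha-\tau)}\,d\tau.$$

The matrix $G$ is invertible by controllability. Variation of constants shows that the input $K_{\alpha,\beta}(t)X(\alpha)$ steers $\dot X=AX+bw$ to $X(\beta)=0$. Put

$$N=\begin{cases}r(r+1),&\chi(s)=s^r,\\ r^24^{r+1},&\text{otherwise,}\end{cases}\qquad q=1+\frac{4NU}{m}.$$

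Choose any $t_1>0$, and let $t_0=0$ and $t_{k+1}=qt_k$ for $k\ge1$. On $[t_k,t_{k+1})$, every follower applies (6) with

$$\alpha=t_k,\qquad \psi_\nu(t)=K_{t_k,t_{k+1}}(t)\,\Phi_\nu(t_k). \tag{7}$$

For double integrators, with $h=t_{k+1}-t_k$ and $\theta=(t-t_k)/h$, this reads

$$u_i=-U\,\mathrm{sign}\Big(\dot\phi_i(t)-(1-\theta)^2\Big[(1-4\theta)\dot\phi_i(t_k)-\frac{12\theta}{h}\phi_i(t_k)\Big]\Big). \tag{8}$$

#### 2) Stability analysis

**Lemma 2.** Let $\dot s=B(u-y(t))$ and $u=-U\,\mathrm{sign}(s)$, where $B$ is symmetric positive definite.

(a) If $\|y\|_\infty\le U$ and $s(\alpha)=0$, then $s\equiv0$ and $u=y$.

(b) If $\|y\|_\infty\le U'<U$, then $s$ reaches zero in finite time from any initial value and stays there.

*Proof.* The function $V=\frac12s^\top B^{-1}s$ satisfies $\dot V=s^\top(u-y)\le-(U-\|y\|_\infty)\|s\|_1$. In (a), $V$ stays zero, so $B(u-y)=0$. In (b), $\dot V\le-(U-U')\sqrt{2\lambda_{\min}(B)V}$. ∎

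Taking $y=a+w^\circ$ gives the property of (6) used below:

$$\psi=Bw^\circ\ \text{ and }\ \|w^\circ\|_\infty\le m\quad\Longrightarrow\quad w=w^\circ. \tag{9}$$

A demand that is too large may fail to be met, and the errors may then grow. The next lemma shows that a sufficiently late restart succeeds regardless of what happened before it.

**Lemma 3.** Assume (4). Let $\dot X=AX+bw$ with $|w|\le U+\delta$ on $[0,\alpha]$. Suppose that some input $|w^*|\le m$ steers $X(0)$ to zero in time $\vartheta\ge0$. If $\beta>0$ and $\beta\ge\max\{q\alpha,(2N+1)\vartheta\}$, then

$$|K_{\alpha,\beta}(t)X(\alpha)|\le m\quad\text{for }t\in[\alpha,\beta].$$

*Proof.* We can write $K_{\alpha,\beta}(t)X(\alpha)=(\beta-t)f(t)$, where $f=f_c$ for some $c$. Applying $w$ and then this input steers $X(0)$ to zero, and so does $w^*$. Therefore

$$\int_0^\alpha e^{-At}bw\,dt+\int_\alpha^\beta e^{-At}b\,(\beta-t)f\,dt=\int_0^\vartheta e^{-At}bw^*\,dt.$$

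Multiplying by $c^\top$ yields

$$\int_\alpha^\beta(\beta-t)f^2\,dt\le(U+\delta)\int_0^\alpha|f|\,dt+m\int_0^\vartheta|f|\,dt.$$

Let $W=\max_{[0,\beta]}(\beta-t)|f(t)|$, and assume $W>0$. Inequality (14) with $L=\beta-t$ gives

$$W^2\le N\int_0^\beta(\beta-t)f^2\,dt\le N(W+U+\delta)\int_0^\alpha|f|\,dt+Nm\int_0^\vartheta|f|\,dt.$$

For $\sigma<\beta$ we have $\int_0^\sigma|f|\,dt\le W\sigma/(\beta-\sigma)$. The hypotheses give $\alpha/(\beta-\alpha)\le m/(4NU)$ and $\vartheta/(\beta-\vartheta)\le1/(2N)$. Hence

$$W\le\frac{m(W+U+\delta)}{4U}+\frac m2.$$

Since $U+\delta=2U-m$, this says $(4U-m)W\le(4U-m)m$. ∎

**Theorem 1.** Let Assumptions 1–3 and (4) hold. Under (6)–(7), every solution satisfies $p_i(t)=p_i^*(t)$ for all $i$ and all

$$t\ \ge\ \max\Big\{t_1,\ (2N+1)\Big(1+\frac{4NU}{U-\delta}\Big)T^*\Big\}. \tag{10}$$

Moreover, there is a finite function $\Gamma$, the same for all networks, with $\Gamma(\rho)=O(\rho)$ as $\rho\to0$, such that $\max_\nu\|X_\nu(0)\|\le\rho$ implies $\max_\nu\|X_\nu(t)\|\le\Gamma(\rho)$ for all $t\ge0$.

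*Proof.* All channels use the same row vector $K_{t_k,t_{k+1}}$. By (2), the demand (7) therefore equals $Bw^\circ$, where

$$w^\circ_\nu(t)=K_{t_k,t_{k+1}}(t)\,X_\nu(t_k).$$

Let $k\ge0$ be the first index with $t_{k+1}\ge(2N+1)T^*$. Then $t_{k+1}$ is at most the right side of (10).

Before $t_k$ we have $|w_\nu|\le U+\delta$, so Lemma 3 gives $\|w^\circ\|_\infty\le m$ on $[t_k,t_{k+1}]$. By (9), $w=w^\circ$ on this interval, and thus $X_\nu(t_{k+1})=0$ for every $\nu$. The next demand is zero, so (9) gives $w=0$. By induction the errors stay zero.

If $\rho$ is small, in terms of $\chi$, $m$ and $t_1$ only, then $\|w^\circ\|_\infty\le m$ already on $[0,t_1]$. In that case $X_\nu(t)$ is a fixed bounded matrix function times $X_\nu(0)$. For arbitrary $\rho$, Lemma 1(b) bounds the time (10) independently of the network. Up to that time, (2) and $|w_\nu|\le U+\delta$ bound each $X_\nu$. ∎

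Together with Lemma 1(a), this shows that (4) is necessary and sufficient for global finite-time tracking.

**Remark 1.** The proof uses only $B=B^\top\succ0$ and $|a_\nu|\le\delta$. Input disturbances of the followers can thus be included in $a$. The matrix $B$ may also be a grounded graph Laplacian or a positive definite follower block of a stress matrix.

**Remark 2.** Without a common clock, finite-time tracking remains possible, though the following argument gives no network-independent time bound. Start (6) once and never restart it. Let each channel execute its own sequence of demands, each lasting at least one time unit. Its $k$th demand has amplitude at most $1/k$ and steers the current $\Phi_\nu$ to zero in the model $\dot\Phi_\nu=A\Phi_\nu+b\psi_\nu$. Such a demand exists by Lemma 1(b). Eventually $\|B^{-1}\psi\|_\infty\le m/2$, so $s\equiv0$ after a finite time by Lemma 2(b). The model is then exact, and the next demand brings $\Phi_\nu$ to zero permanently.

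### B. Control with estimators

Time-optimal control is nonlinear in the state and does not commute with $B$. The second law therefore first lets each follower identify its own error and those of its neighbors.

**Assumption 4.** Each follower knows which of its neighbors are leaders, and can integrate its own realized input in (1).

For double integrators, the latter amounts to measuring one's own velocity, as in [1]. Since $\chi(d/dt)(p_i-p_j)=u_i-u_j$, follower $i$ can then also compute $\int u_j\,dt$ for each neighboring follower $j$.

#### 1) Proposed control law

Given $\varepsilon\in(0,1]$, put $C=r2^r$ and choose $\tau>0$ such that

$$\tau\le\frac2U,\qquad h:=q\tau\le\frac{\varepsilon}{2C}\,e^{-C/\varepsilon}.$$

*Phase I (estimation, on $[0,\tau]$).* Round $k=1,2,\dots$ consists of $r+1$ slots of length $h_k=2^{-k}\tau/(r+1)$. Within a slot, let $\sigma$ be the elapsed time, and let $\mu$ stack the integrals of the followers' inputs since the slot began. Follower $i$ can compute $(B\mu)_i=\sum_{j\in\mathcal N_i}P_{ij}(\mu_i-\mu_j)$, where $\mu_j=0$ for leaders.

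In slot $\ell\in\{1,\dots,r\}$, the followers apply

$$u=-U\,\mathrm{sign}(s),\qquad s=B\mu-2^{-k}\sigma\,\phi^{(\ell-1)}(0). \tag{11}$$

At the end of the slot, follower $i$ records $2^k\mu_j/h_k$ as its estimate of $x_j^{(\ell-1)}(0)$, for $j=i$ and for $j\in\mathcal N_i$. It sets $e_i=0$ if $s_i=0$ at the end of all $r$ slots of the round, and $e_i=1$ otherwise.

In the last slot, only the first coordinate is actuated, by

$$u_{i,1}=\frac U2\Big(e_i+\frac1{|\mathcal N_i|}\sum_{j\in\mathcal N_i\cap\mathcal F}(\mu_{j,1}-\mu_{i,1})\Big). \tag{12}$$

If $\mu_{i,1}=0$ at the end of this slot, follower $i$ keeps its estimates and applies zero input until time $\tau$. Otherwise it starts the next round.

*Phase II (correction, on $[\tau,h]$).* The followers apply (6) with $\alpha=\tau$ and

$$\psi_\nu(t)=K_{\tau,h}(t)\big(\Phi_\nu(\tau)-e^{A\tau}\Phi_\nu(0)\big).$$

*Phase III (transfer, for $t\ge h$).* Let $\hat X_\nu$ be the estimate of $X_\nu(0)$. Let $w^\circ_\nu$ be a minimum-time input of amplitude at most $m$ that steers $e^{Ah}\hat X_\nu$ to zero, starting at time $h$ and continued by zero. All followers select it by the same rule. They apply (6) with $\alpha=h$ and $\psi=Bw^\circ$, which involves only their own and their neighbors' estimates.

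#### 2) Stability analysis

**Theorem 2.** Let Assumptions 1–4 and (4) hold. The above law respects the input bound, and every solution satisfies $p_i(t)=p_i^*(t)$ for all $i$ and all

$$t\ge(1+\varepsilon)T^*+\varepsilon.$$

Phase I ends no later than the first round $k\ge1$ with $2^kU\ge\max_\nu\|X_\nu(0)\|_\infty$, whatever the size of the network.

*Proof.* The matrix $B$ is block diagonal over the connected components of the graph induced on the followers. We may therefore treat one component at a time.

*Phase I.* Equation (12) is a linear system $\dot z=Mz+\frac U2e$ with $z(0)=0$, where $z_i=\mu_{i,1}$. The matrix $M$ has nonnegative off-diagonal entries, zero row sums and a connected graph. Thus $\exp(M\sigma)$ is stochastic with positive entries for $\sigma>0$. It follows that $0\le z_i\le U\sigma/2\le1$, so $|u_{i,1}|\le U$. It also follows that all $z_i$ end positive if some $e_j=1$, and all are zero otherwise.

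Hence all followers stop in the same round, namely the first in which every slot (11) ends with $s=0$. In that round, $B\mu=2^{-k}h_kBx^{(\ell-1)}(0)$ at the end of slot $\ell$. Since $B$ is invertible, all estimates are exact.

In (11) we have $\dot s=B\big(u-2^{-k}x^{(\ell-1)}(0)\big)$, and $s$ starts at zero. By Lemma 2(a), the round named in the theorem succeeds if it is reached.

*Phase II.* The difference $D_\nu(t)=X_\nu(t)-e^{At}X_\nu(0)$ obeys $\dot D_\nu=AD_\nu+bw_\nu$ with $D_\nu(0)=0$. The demand equals $B$ times the vector with entries $K_{\tau,h}(t)D_\nu(\tau)$. Lemma 3 with $\vartheta=0$ bounds these entries by $m$. By (9), $D_\nu(h)=0$, that is, $X_\nu(h)=e^{Ah}\hat X_\nu$.

*Phase III.* By (9), $w=w^\circ$. Each channel thus reaches zero in minimum time from $e^{Ah}X_\nu(0)$ and stays there. It remains to bound this time.

Put $T'=T^*+h$ and $L=\varepsilon(T^*+\frac12)$. Since $h\le\varepsilon/2\le1/2$, we have $T'/L\le1/\varepsilon$. Let $|w^*|\le m$ steer $X_\nu(0)$ to zero by time $T^*$, and continue it by zero. Use $w^*$ on $[h,T']$ and an input $v$ on $[T',T'+L]$. The final state is zero provided that

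$$\int_{T'}^{T'+L}e^{-At}bv\,dt=\int_0^he^{-At}bw^*\,dt.$$

By (3), such a $v$ with $|v|\le m$ exists if $\int_0^h|f|\,dt\le\int_{T'}^{T'+L}|f|\,dt$ for every $f=f_c$.

Let $Q(t)=\int_t^{T'+L}|f|$. For $t\le T'$, inequality (13) gives $-\dot Q=|f|\le(C/L)Q$. Therefore $Q(0)\le e^{C/\varepsilon}Q(T')$, and

$$\int_0^h|f|\,dt\le\frac{Ch}{L}Q(0)\le\frac{2Ch}{\varepsilon}e^{C/\varepsilon}Q(T')\le Q(T').$$

All errors are consequently zero from time $T'+L\le(1+\varepsilon)T^*+\varepsilon$ onward. ∎

**Remark 3.** Phase I passes information through the agents' motion and relies on exact zero tests. Theorem 2 shows that, in the ideal model, decentralization imposes no loss factor on the minimax time. The first law is simpler and needs no such tests.

### C. The limit of memoryless laws

**Theorem 3.** Let $\chi(s)=s^2$. Consider the laws $u_\nu=\omega(\phi_\nu,\dot\phi_\nu)$, where $\omega:\mathbb R^2\to[-U,U]$ is one Borel function used in all channels and all networks. Some such law gives $(x,\dot x)\to0$ for every formation satisfying Assumption 1, every admissible maneuver and every solution if and only if $U>3\delta$.

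*Proof.* Sufficiency is the standard twisting argument [6], [7]. Choose $k_2\in(\delta,(U-\delta)/2)$ and $k_1=U-k_2$, and let $\omega=-k_1\mathrm{sign}(\phi)-k_2\mathrm{sign}(\dot\phi)$. Regard $a$ as an arbitrary element of the box $\|a\|_\infty\le\delta$, so that the closed loop is an autonomous differential inclusion. The proper function $V=\frac12\dot x^\top B\dot x+k_1\|\phi\|_1$ satisfies

$$\dot V\le-(k_2-\delta)\|\dot\phi\|_1.$$

A solution with constant $V$ has $\dot x\equiv0$. Since $k_1>k_2+\delta$, it also has $\phi=0$. The invariance principle gives convergence.

For necessity, suppose that $U\le3\delta$ and that $\omega$ succeeds. Take a triangle with two leaders and one follower whose desired bearings are $[\pm\cos\theta,\sin\theta]^\top$. Then $B=\mathrm{diag}(2\sin^2\theta,2\cos^2\theta)$. Under a translation with acceleration $[a,0]^\top$, the first channel obeys

$$\ddot\phi\in\lambda\big(\Omega(\phi,\dot\phi)-a\big),\qquad\lambda=2\sin^2\theta.$$

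Here $\Omega$ is the Filippov regularization of $\omega$. It is upper semicontinuous, and its values are compact intervals.

If $\Omega(\phi,0)$ met $[-\delta,\delta]$ for some $\phi\ne0$, a constant $a$ would produce a nonzero equilibrium. By upper semicontinuity and connectedness, $\Omega(\phi,0)$ therefore lies above $\delta$ for all $\phi>0$, or below $-\delta$ for all $\phi>0$. In the first case, a solution from $(1,1)$ with $a=0$ keeps $\dot\phi>0$ forever, which is excluded. The same reasoning applies to $\phi<0$. Thus $\mathrm{sign}(\phi)\,\Omega(\phi,0)<-\delta$ for all $\phi\ne0$.

By compactness, we can choose in turn $\gamma>0$, then $\eta\in(0,\frac12)$ with $8\delta\eta<\gamma$, and then $v_0>0$, such that for $|\dot\phi|\le v_0$,

$$\mathrm{sign}(\phi)\,\Omega(\phi,\dot\phi)<\begin{cases}-\delta-\gamma,&\frac12\le|\phi|\le1,\\-\delta,&\eta\le|\phi|\le1.\end{cases}$$

Choose the triangle so flat that $8\delta\lambda<v_0^2$.

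We claim that, with $a=\delta$, a solution at $\phi=1$ with $\dot\phi\le0$ reaches $\phi=-1$. It starts moving to the left. Since $\ddot\phi\le\lambda(U-\delta)\le2\delta\lambda$, the energy $E=\dot\phi^2/2$ falls by at most $2\delta\lambda$ per unit distance.

If the speed is ever at least $v_0$, then $E>4\delta\lambda$ at that moment, which suffices to finish the crossing. Otherwise the solution accelerates until $\phi=\eta$, where $E\ge\lambda\big(2\delta(1-\eta)+\gamma/2\big)$. This exceeds the largest possible remaining loss $2\delta\lambda(1+\eta)$, and the claim follows.

On reaching $\phi=-1$, switch to $a=-\delta$. Either the solution stays in $\phi\le-1$, or it is later at $\phi=-1$ with $\dot\phi\ge0$. In the second case, the mirrored claim carries it to $\phi=1$. Repeat this construction. The switching times cannot accumulate, because the speed is bounded on bounded time intervals. We obtain an admissible maneuver and a solution that does not converge, a contradiction. ∎

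## IV. An example

The closed loop can be solved exactly, so a calculation is given in place of a simulation. Take double integrators with $\delta=1$ and $U=1.5$. This covers the leader velocity $[1,\sin t]^\top$ simulated in [1]. By Theorem 3, no memoryless law of the class considered there works on all networks with these bounds.

Let the followers start with zero velocity error and $\|x(0)\|_\infty=8$. Then $m=0.5$ and $T^*=2\sqrt{8/0.5}=8$. With $t_1=14$ and $\theta=t/14$, the first demand of (8) corresponds to

$$w^\circ_\nu=(1-\theta)(36\theta-12)\,\frac{x_\nu(0)}{196},\qquad |w^\circ_\nu|\le\frac{96}{196}<m.$$

By (9),

$$p_i(t)-p_i^*(t)=(1-\theta)^3(1+3\theta)\big(p_i(0)-p_i^*(0)\big),\qquad 0\le t\le14,$$

and the error is zero afterwards. This formula holds for every network satisfying Assumption 1, however large or nearly degenerate, and for every admissible maneuver. With $\varepsilon=0.1$, the second law settles by time $8.9$.

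Here $t_1$ suits the initial error. For arbitrary initial errors, the factor guaranteed by (10) is $949$; the constants have not been optimized.

## V. Conclusions

For undirected localizable formations of identical linear agents, communication-free global finite-time tracking under saturation is possible under exactly the same conditions as centralized tracking. With a common clock, the settling time and the peak error can be bounded independently of the network. With probing, the minimax time can be approached arbitrarily closely.

The analysis assumes ideal switching and exact measurements, and does not address collisions. The bounds are counted from the common start, so a later jump of the state requires restarting the schedule to recover them. The effects of sampling, noise and directed sensing remain to be studied.

## Appendix: An inequality for exponential polynomials

**Lemma 4.** Suppose that all roots of $\chi$ have nonpositive real part. Let $C=r2^r$, and let $N$ be as in Section III-A. For every $f=f_c$, $t\in\mathbb R$ and $L>0$,

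$$|f(t)|\le\frac CL\int_t^{t+L}|f(\tau)|\,d\tau, \tag{13}$$

$$L^2f(t)^2\le N\int_t^{t+L}(t+L-\tau)f(\tau)^2\,d\tau. \tag{14}$$

*Proof.* Let $\lambda_1,\dots,\lambda_r$ be the roots of $\chi$, with multiplicity. The function $f$ is a sum of terms $e^{-\lambda t}R_\lambda(t)$, where the polynomial $R_\lambda$ has degree below the multiplicity of $\lambda$. Define the commuting operators

$$(M_jg)(t)=\frac rL\int_0^{L/r}e^{\lambda_j\sigma}g(t+\sigma)\,d\sigma.$$

Applied to $e^{-\lambda_jt}R(t)$, the operator $I-M_j$ lowers the degree of $R$, and gives zero when $R$ is constant. Hence $\prod_j(I-M_j)f=0$.

Expanding the product writes $f$ as a signed sum of $2^r-1$ nonempty products of the $M_j$ applied to $f$. Since $|e^{\lambda_j\sigma}|\le1$, the kernel of each $M_j$ is bounded by $r/L$ and has $L^1$ norm at most one. Each product therefore has a kernel supported in $[0,L]$ and bounded by $r/L$. This proves (13).

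Applying (13) with $L/2$ and the Cauchy–Schwarz inequality gives

$$f(t)^2\le\frac{2C^2}{L}\int_t^{t+L/2}f^2\,d\tau\le\frac{4C^2}{L^2}\int_t^{t+L}(t+L-\tau)f^2\,d\tau,$$

which is (14) with $N=4C^2=r^24^{r+1}$.

If $\chi(s)=s^r$, then $f$ is a polynomial of degree less than $r$, and we may rescale to $t=0$ and $L=1$. The shifted Jacobi polynomials $J_k$ for the weight $1-\tau$ on $[0,1]$, normalized by $J_k(0)=1$, have squared norm $1/(2k+2)$. Expanding $f$ in them and applying the Cauchy–Schwarz inequality gives (14) with $N=\sum_{k=0}^{r-1}(2k+2)=r(r+1)$. ∎
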